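# A Simple Proof That Regression Invariance Complete Algorithms Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear structural equation models whose coefficients are shared by several environments, while some of the noise variances differ. Ghassami, Salehkaleybar, Kiyavash and Zhang introduced a notion of completeness for structure learning in this model, and their main result is that a complete algorithm exists. Their argument locates the changed noises and then compares all regressions of all candidate graphs symbolically. We give a simpler proof that needs neither step: it is enough to keep the Markov equivalent graphs in which every variable has an invariant regression on its parents. The only regression calculation in the proof has a single regressor.

## 1 Introduction

Conditional independence tests determine a causal directed acyclic graph (DAG) only up to Markov equivalence. A second environment can orient further edges, because some regression coefficients respond to a change of noise variances and others do not. Ghassami et al. [5] call an algorithm *regression invariance complete* if it finds every orientation that this information determines. Their main result [5, Section 3] is that such an algorithm exists.

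A small example shows the idea of our proof. Take the chain $X_1\to X_2\to X_3$ with $X_2=bX_1+N_2$, write $\lambda_i$ for the noise variances, and let $\lambda_1$ change. In the true graph, regressing a variable on its parents returns the structural coefficients, which are invariant. Both other Markov equivalent graphs make $X_2$ the parent of $X_1$. The corresponding coefficient is $b\lambda_1/(b^2\lambda_1+\lambda_2)$, which moves with $\lambda_1$. So the parent regressions alone identify this graph. We show that they always yield every identifiable orientation.

**Related Work.** Invariance of the regression on the parents underlies invariant prediction [9]. The completeness proof in [5] has two components. The first finds the set $I$ of changed noises by comparing residual variances over subsets of neighbors, and rests on a lemma that sets cancellations aside as non-generic. The second computes a symbolic Jacobian for every regression in every candidate graph. Residual variances are not among the inputs allowed by the definition of completeness, so that proof assumes access to the distributions themselves. We know of no later proof.

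Tian and Pearl [10] showed that two DAGs are equivalent under mechanism changes at known variables exactly when they are Markov equivalent and give those variables the same parents. Our Lemma 2 is the easy direction of their theorem, and we use their factorization argument. Gamella et al. [3] proved this direction for Gaussian noise changes. Under faithfulness and two further assumptions, they also proved a converse for unknown targets. These results compare whole distributions, whereas a complete algorithm is told only which regressions are invariant. Regression invariance under changes of the structural coefficients is studied in [2, 11]. In Lemma 1 we set all coefficients off a few paths to zero, a device familiar from completeness proofs for d-separation [4].

**Contribution.** We prove the existence theorem as defined in [5], for every DAG and every $I$, using only the two permitted inputs (Section 3). The proof does not recover $I$, and it involves no Jacobians or comparisons of residual variances across environments. Its only imported result is the standard description of a Markov equivalence class. If the distributions are available, as in the original argument, a one-line matrix identity gives a still shorter proof (Section 4).

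## 2 Regression Invariance and Completeness

Let $G$ be a DAG on a finite set $V$. We write $\mathrm{Pa}_G(k)$ for the parents of $k$ and $\mathrm{Fa}_G(k)=\mathrm{Pa}_G(k)\cup\{k\}$. Paths may have length zero, so the set of descendants $\mathrm{De}_G(k)$ contains $k$. A linear structural equation model (SEM) on $G$ is given by

$$X_j=\sum_{i\in \mathrm{Pa}_G(j)}b_{ji}X_i+N_j,\qquad j\in V, \tag{1}$$

where the noises $N_j$ are independent and centered, with variances $\lambda_j>0$. For $y\in V$ and $S\subseteq V\setminus\{y\}$, let $\beta_S(y)$ be the vector of population coefficients in the regression of $X_y$ on $X_S$. It depends only on covariances, so we may take the noises to be Gaussian.

**Definition 1.** For $I\subseteq V$, an *$I$-pair* of $G$ is a pair of distributions of the form (1) with the same coefficients and with the same noise variances outside $I$. The *regression invariance set* $R(G,I)$ consists of those $(y,S)$ for which $\beta_S(y)$ agrees in the two members of every $I$-pair of $G$.

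This is the set that [5] computes by testing whether the derivatives of $\beta_S(y)$ in $\lambda_k$, $k\in I$, vanish identically. Since $\beta_S(y)$ is rational in the parameters, it is also the set of invariances observed in two environments, for all parameters outside a null set. By continuity, allowing zero coefficients on edges does not affect it.

If $S$ contains the parents of $y$ and no descendant of $y$, then $N_y$ is independent of $X_S$, and the regression returns the coefficients in (1). Hence

$$\mathrm{Pa}_G(y)\subseteq S\subseteq V\setminus \mathrm{De}_G(y)\quad\Longrightarrow\quad (y,S)\in R(G,I). \tag{2}$$

**Definition 2.** The *graph union* of DAGs with a common skeleton keeps the arrows on which they all agree and leaves the other edges undirected. Two DAGs are *Markov equivalent* if the same positive densities factorize over them. We write $[G]$ for the equivalence class of $G$. Its graph union is the *essential graph* $\mathrm{Ess}(G)$.

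A *v-structure* is a configuration $a\to b\leftarrow c$ with $a,c$ nonadjacent. The *chain components* of $\mathrm{Ess}(G)$ are the connected components formed by its undirected edges. We use the following standard result ([1]; see also [6, Propositions 15 and 16], where it is phrased through perfect elimination orderings).

**Fact.** *Every edge inside a chain component is undirected. The members of $[G]$ are exactly the graphs obtained from $\mathrm{Ess}(G)$ by orienting each chain component so that it contains no directed cycle and no v-structure.*

Let $G^*$ be the true DAG. A DAG is *consistent* with $\mathrm{Ess}(G^*)$ if it has the same skeleton and reverses none of its arrows. Put

$$\mathcal G_I=\{G \text{ consistent with } \mathrm{Ess}(G^*) : R(G,I)=R(G^*,I)\},$$

and let $M_I$ be the graph union of $\mathcal G_I$.

**Definition 3** ([5, Definition 5])**.** An algorithm is *regression invariance complete* if, for all $G^*$ and $I$, it returns $M_I$ on the input $(\mathrm{Ess}(G^*),R(G^*,I))$.

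Two features of this definition need attention.

**Example 1.** The input need not determine $I$. For $G^*:1\to2$, all three nonempty sets $I$ give the same regression invariance set.

**Example 2.** Members of $\mathcal G_I$ need not be Markov equivalent to $G^*$. Start from $a\to b\to c$ and $a\to b\leftarrow c$, and add a common parent $k$ of $a,b,c$ to obtain $G^*$ and $G$, respectively. For $I=\{k\}$, both graphs have the invariance set $\{(y,S):S=\emptyset\text{ or }k\in S\}$. Since $\mathrm{Ess}(G^*)$ is undirected, $G\in\mathcal G_I$.

## 3 Existence of a Complete Algorithm

The following algorithm examines one regression per variable in each graph.

> **Algorithm 1: The Parent Test**
>
> **Input:** $\mathrm{Ess}(G^*)$ and $R=R(G^*,I)$.
>
> Keep each $H\in[G^*]$ such that $(y,\mathrm{Pa}_H(y))\in R$ for all $y\in V$.
>
> **Output:** The graph union of the graphs kept.

Its analysis uses three lemmas, proved in Appendices A–C. The first shows when a regression must change.

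**Lemma 1.** *Let $(y,S)\in R(G,I)$, and suppose that $S$ contains a descendant of some $k\in I$. Then $S$ meets every directed path from $\mathrm{Fa}_G(k)$ to $y$.*

The second shows when two graphs cannot be told apart.

**Lemma 2.** *If $G$ and $H$ are Markov equivalent and $\mathrm{Pa}_G(k)=\mathrm{Pa}_H(k)$ for all $k\in I$, then $R(G,I)=R(H,I)$.*

The third is needed only for candidates outside $[G^*]$, such as the one in Example 2.

**Lemma 3.** *Every arrow that occurs in a member of $\mathcal G_I$ also occurs in a member of $\mathcal G_I\cap[G^*]$.*

**Theorem 1.** *Algorithm 1 is regression invariance complete.*

*Proof.* By (2), every member of $\mathcal G_I\cap[G^*]$ is kept.

Conversely, let $H$ be kept. Suppose that $H$ reverses an arrow $a\to b$ of $G^*$ with an endpoint $k\in I$. Then $a\in\mathrm{Fa}_{G^*}(k)$ and $b\in\mathrm{De}_{G^*}(k)$. The set $S=\mathrm{Pa}_H(a)$ contains $b$ and misses the one-vertex path $a$. Since $(a,S)\in R(G^*,I)$, this contradicts Lemma 1. So $H$ and $G^*$ have the same parents at every $k\in I$, and Lemma 2 gives $H\in\mathcal G_I$.

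The algorithm therefore keeps exactly $\mathcal G_I\cap[G^*]$. By Lemma 3, the graph union of this set is $M_I$. ∎

The theorem also covers more than two environments. Changing variances one at a time shows that $R(G,I)\cap R(G,J)=R(G,I\cup J)$, so one runs the algorithm on the intersection of the pairwise invariance sets. Like the original algorithm, it enumerates graphs and is not efficient in the worst case.

## 4 Completeness with Access to the Distributions

Suppose now, as in the proof in [5], that the algorithm also sees the covariance matrices $\Sigma,\Sigma'$ of the two environments. Then the changed variances can be read off directly.

**Proposition 1.** *For every $k\in V$, we have $(\Sigma'\Sigma^{-1})_{kk}=\lambda'_k/\lambda_k$.*

*Proof.* Write (1) as $X=AN$, and let $\Lambda,\Lambda'$ be the diagonal matrices of noise variances. Then $\Sigma=A\Lambda A^{\top}$ and $\Sigma'=A\Lambda' A^{\top}$, so

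$$\Sigma'\Sigma^{-1}=A\,\Lambda'\Lambda^{-1}A^{-1}.$$

In a causal order $A$ is triangular with unit diagonal, so this product has the same diagonal as $\Lambda'\Lambda^{-1}$. ∎

Thus $I=\{k:(\Sigma'\Sigma^{-1})_{kk}\ne1\}$. This replaces Lemma 1 of [5] and its search over subsets, and it holds for all parameter values. Once $I$ is known, $\mathcal G_I$ can be listed from its definition as in [5], because membership in $R(G,I)$ is an identity between rational functions. This proves the version of the theorem in which the distributions are available. The displayed similarity is familiar from blind source separation [8], and a related one is used for causal discovery in [7].

## Appendices

### A Proof of Lemma 1

Suppose that a directed path from some $a\in\mathrm{Fa}_G(k)$ to $y$ avoids $S$. Follow a directed path from $k$ until it first meets $S$, at $s$. Put coefficient $1$ on the edges of these two paths, and on $a\to k$ if $a\neq k$. Put coefficient $0$ on all other edges.

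In the resulting model, the vertices of $S\setminus\{s\}$ are isolated and $s$ has no outgoing edge. So the coefficient of $X_s$ in $\beta_S(y)$ is

$$\frac{\mathrm{Cov}(X_y,X_s)}{\mathrm{Var}(X_s)}=\frac{c}{w+\lambda_s},$$

where $c$ and $w$ do not involve $\lambda_s$. We have $c>0$, because $X_y$ and $X_s$ are nonnegative combinations of the noises and both contain $N_a$.

If $k=s$, this coefficient varies with $\lambda_k$. If $k\ne s$, increasing $\lambda_k$ increases $w$. This moves the pole of the coefficient as a function of $\lambda_s$, and so changes its value at some $\lambda_s>0$. In both cases $(y,S)\notin R(G,I)$, a contradiction. ∎

### B Proof of Lemma 2

A Gaussian density that factorizes over a DAG has linear Gaussian factors. Hence $G$ and $H$ generate the same densities $f$ through (1). In either graph, changing the variances in $I$ from $\lambda_k$ to $\lambda_k'$ multiplies $f$ by

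$$\prod_{k\in I}\frac{\varphi_{\lambda'_k}(x_k-m_k)}{\varphi_{\lambda_k}(x_k-m_k)}.$$

Here $\varphi_\lambda$ is the $\mathcal N(0,\lambda)$ density, and $m_k$ and $\lambda_k$ are the conditional mean and variance of $X_k$ given its parents under $f$. These parents are the same in both graphs. So $G$ and $H$ have the same $I$-pairs, and hence the same regression invariance set. ∎

### C Proof of Lemma 3

Let $G\in\mathcal G_I$ contain $v\to u$. We may assume that $G^*$ contains $u\to v$, since otherwise $G^*$ is the required graph. By consistency, this edge is undirected in $\mathrm{Ess}(G^*)$. It therefore lies in a chain component $C$, and some $H_0\in[G^*]$ contains $v\to u$. We will copy the orientation of $H_0$ onto a block of $G^*$ that contains $u,v$ and avoids $I$.

Let $D$ be the subgraph of $G^*$ induced on $C$. By the Fact, any two parents of a vertex in $D$ are adjacent. This gives the following property.

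> $(*)$ If $z_0\to\dots\to z_r$ and $a\to z_r$ in $D$, and $a\notin\mathrm{De}_D(z_0)$, then $a\to z_i$ for all $i$.

Indeed, $a$ is adjacent to $z_{r-1}$ and is not its child. So $a\to z_{r-1}$, and we repeat the argument.

Put $T=\mathrm{Pa}_G(v)$. Then $u,v\notin T$, and $(v,T)\in R(G,I)=R(G^*,I)$ by (2). Extend $u\to v$ backwards in $D$ as far as possible while avoiding $T$. Call the resulting directed path $\pi$ and its first vertex $q$. By maximality, $P:=\mathrm{Pa}_D(q)\subseteq T$. Let $K$ be the set of vertices on directed paths from $q$ to $v$ in $D$.

**The block $K$ avoids $I$.** Suppose that $k\in K\cap I$. By (2) and Lemma 1 with $y=k$, the largest $S$ with $(k,S)\in R(G,I)$ is $V\setminus\mathrm{De}_G(k)$. The same holds for $G^*$, so $k$ has the same descendants in both graphs. In particular $k\neq v$, because $u$ descends from $v$ only in $G$. Thus $v$ is a proper descendant of $k$ in $G$, and $T$ contains a descendant of $k$. Lemma 1, applied in $G^*$ to $(v,T)$, now shows that $\pi$ avoids $\mathrm{Fa}_{G^*}(k)$.

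Let $z$ be the first vertex of $\pi$ in $\mathrm{De}_D(k)$. If $z=q$, then $k=q$ by acyclicity. Otherwise, the predecessor of $z$ on $\pi$ is a parent of $k$ by $(*)$. Either way $\pi$ meets $\mathrm{Fa}_{G^*}(k)$, a contradiction.

**Every $x\in K$ satisfies $\mathrm{Pa}_D(x)\setminus K=P$.** A vertex $a\in P$ lies outside $K$ and belongs to $T$. It is therefore adjacent to $v$, and $a\to v$ in $D$ by acyclicity. Applying $(*)$ to a path from $q$ through $x$ to $v$ gives $a\to x$. Conversely, a vertex $a\in\mathrm{Pa}_D(x)\setminus K$ is not in $\mathrm{De}_D(q)$, since it would otherwise lie in $K$. So $(*)$ gives $a\to q$.

**Reorienting the block.** Obtain $H$ from $G^*$ by orienting the edges inside $K$ as in $H_0$. A directed cycle of $H$ in $C$ would have to leave $K$ and return along edges of $D$. The vertices passed on the way would then lie in $K$ by its definition, so there is no such cycle.

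Within $C$, a vertex outside $K$ keeps its parents. The parents of a vertex in $K$ are $P$ together with its $H_0$-parents in $K$. Both sets are cliques, and every vertex of $P$ is adjacent to every vertex of $K$. So $H$ has no v-structure in $C$, and $H\in[G^*]$ by the Fact.

Only vertices of $K$ have changed parents, and $K\cap I=\emptyset$. Lemma 2 therefore gives $H\in\mathcal G_I$. Since $u,v\in K$, the graph $H$ contains $v\to u$. ∎
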